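# A Short Proof of the Convergence Rate of Separable Estimation in Tensor Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Min, Mai & Zhang (2022) estimate each precision matrix of a tensor normal distribution by a single graphical lasso and establish a convergence rate in Frobenius norm. Their proof imports the analysis of an earlier cyclic algorithm, which rests on a local expansion of the penalized likelihood. We give a direct proof. The stationarity equation of the graphical lasso and the formula for a difference of two inverses yield a global, deterministic error bound in a few lines. One chi-square tail bound then completes the argument. No Taylor expansion or localization is needed. The proof covers every tuning constant, with or without sample splitting, and gives a sharper rate under a weaker eigenvalue condition. The same ingredients also give the sparse rate for the estimator before normalization.

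**Keywords:** Convergence Rate; Graphical Lasso; Kronecker Covariance; Tensor.

## 1 Introduction

Tensor Gaussian graphical models describe the conditional dependence in a random array $\mathbf X\in\mathbb R^{p_1\times\cdots\times p_M}$ through $M$ precision matrices, one for each mode. Sparse estimation of these matrices has been studied for matrix data (Leng & Tang 2012, Zhou 2014) and for higher-order tensors (Lyu et al. 2019), mostly through algorithms that update the modes in turn. Min et al. (2022) proposed to plug in simple initial estimates for all modes but one, and to solve one graphical lasso for the remaining mode. Their main theorem states that this separable estimator attains the same rate as the cyclic one.

Their proof invokes Theorems 3.1, 3.4 and 3.5 of Lyu et al. (2019), and most of the work lies there. Those theorems use a population optimization problem, a concentration result for quadratic forms, and a graphical lasso analysis of the kind introduced by Rothman et al. (2008). In such an analysis one expands the log-determinant with an integral remainder and bounds the Hessian near the truth. One then shows that the objective increases on a small sphere, and concludes by convexity.

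We avoid these steps by using the fact that the inverse of the graphical lasso solution is almost explicit: it is the input covariance plus a matrix with small entries. Passing from the inverse back to the solution costs a factor equal to the norm of the solution. The separable estimator is divided by its own norm, so this factor cancels. What remains is to bound the error of a weighted sample covariance matrix.

Section 2 recalls the model and the estimator. Section 3 states two lemmas and the convergence results, and compares the argument with earlier ones. The proofs are in Appendix A, where Sections A.1–A.3 are all that the theorem of Min et al. (2022) requires. Appendix B shows by example that two side conditions in our extensions cannot be dropped.

## 2 Background and Problem Set-up

### 2.1 Notation

Let $p=\prod_jp_j$ and $p_{-m}=p/p_m$. For sample size $n$, put $n_m=np_{-m}$. The mode-$m$ matricization of $\mathbf X$ is $\mathbf X_{(m)}\in\mathbb R^{p_m\times p_{-m}}$, and Kronecker products $\bigotimes_{j\ne m}$ are taken in decreasing order of $j$. The spectral, Frobenius and entrywise maximum norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$, and $\|\mathbf A\|_{1,\mathrm{off}}=\sum_{a\ne b}|A_{ab}|$.

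For symmetric $\mathbf A$ and positive definite $\mathbf B$, we write
$$\mathbf A=(1\pm\delta)\mathbf B\qquad\text{if}\qquad(1-\delta)\mathbf B\preceq\mathbf A\preceq(1+\delta)\mathbf B .$$
This is equivalent to $\|\mathbf B^{-1/2}\mathbf A\mathbf B^{-1/2}-\mathbf I\|_2\le\delta$, and it implies $\|\mathbf A-\mathbf B\|_2\le\delta\|\mathbf B\|_2$.

In asymptotic statements the order $M$ is fixed, while $n$, the dimensions and the parameters vary along an arbitrary sequence. In particular, $n$ may stay bounded.

### 2.2 Tensor Gaussian Graphical Model

Let $\mathbf X_1,\dots,\mathbf X_n$ be i.i.d. from $\mathrm{TN}(\mathbf 0;\mathbf\Sigma_1^*,\dots,\mathbf\Sigma_M^*)$. Equivalently, for any mode $m$,
$$\mathbf X_{i(m)}=(\mathbf\Sigma_m^*)^{1/2}\,\mathbf G_i\,\bigotimes_{j\ne m}(\mathbf\Sigma_j^*)^{1/2},\tag{1}$$
where all entries of $\mathbf G_1,\dots,\mathbf G_n$ are independent standard normal variables. The precision matrices $\mathbf\Omega_j^*=(\mathbf\Sigma_j^*)^{-1}$ are normalized by $\|\mathbf\Omega_j^*\|_F=1$, as in Min et al. (2022). We fix a mode $m$ with $p_m\ge2$, since there is nothing to estimate when $p_m=1$. Let $s_m$ be the number of nonzero off-diagonal entries of $\mathbf\Omega_m^*$.

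For a list $\boldsymbol\alpha=\{\boldsymbol\alpha_j\}_{j\ne m}$ of positive definite matrices, define
$$\mathbf S_m(\boldsymbol\alpha)=\frac1{n_m}\sum_{i=1}^n\mathbf X_{i(m)}\Big(\bigotimes_{j\ne m}\boldsymbol\alpha_j\Big)\mathbf X_{i(m)}^\top .$$
We write $\mathbf S_m(\mathbf I)$ when every $\boldsymbol\alpha_j$ is an identity matrix. The initial estimates are
$$\widetilde{\mathbf\Omega}_j=\begin{cases}\mathbf S_j(\mathbf I)^{-1},&n_j>p_j(p_j-1)/2,\\ \mathbf I_{p_j},&\text{otherwise},\end{cases}\tag{2}$$
rescaled to have unit Frobenius norm. The inverse exists almost surely, because the $n_j\ge p_j$ columns of $\mathbf X_{1(j)},\dots,\mathbf X_{n(j)}$ have a joint density.

Put $\widetilde{\mathbf S}_m=\mathbf S_m(\{\widetilde{\mathbf\Omega}_j\}_{j\ne m})$ and $\rho=p_m\lambda_m$, where $\lambda_m>0$ is the tuning parameter. The separable estimator $\widehat{\mathbf\Omega}_m$ is defined by
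$$\widehat{\mathbf\Theta}=\arg\min_{\mathbf\Omega\succ0}\Big\{\operatorname{tr}(\widetilde{\mathbf S}_m\mathbf\Omega)-\log|\mathbf\Omega|+\rho\|\mathbf\Omega\|_{1,\mathrm{off}}\Big\},\qquad\widehat{\mathbf\Omega}_m=\frac{\widehat{\mathbf\Theta}}{\|\widehat{\mathbf\Theta}\|_F}.\tag{3}$$

We say that the sample is *split* if (2) is computed from a second, independent sample of size $n$. Min et al. (2022) assume splitting in their proof but do not use it in their algorithm. We treat both versions.

## 3 Proposed Approach

### 3.1 The Stationarity Argument

The diagonal of $\widetilde{\mathbf S}_m$ is positive almost surely. The minimizer in (3) then exists, is unique, and satisfies the first-order condition (Ravikumar et al. 2011, Lemma 3)
$$\widehat{\mathbf\Theta}^{-1}=\widetilde{\mathbf S}_m+\rho\mathbf Z,\tag{4}$$
where $Z_{aa}=0$, and where $|Z_{ab}|\le1$ and $Z_{ab}\widehat\Theta_{ab}=|\widehat\Theta_{ab}|$ for $a\ne b$. This is the only property of the optimization problem that we use.

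**Lemma 1.** *For every $\kappa>0$, with $\mathbf\Gamma=\kappa\mathbf\Sigma_m^*$,*
$$\|\widehat{\mathbf\Omega}_m-\mathbf\Omega_m^*\|_F\le2\|\mathbf\Gamma^{-1}\|_2\big(\|\widetilde{\mathbf S}_m-\mathbf\Gamma\|_2+p_m\rho\big).$$

Lemma 1 is deterministic and places no condition on the sample size or the penalty. The next lemma controls both the initial estimates and $\widetilde{\mathbf S}_m$. Call a list $\boldsymbol\alpha$ *$K$-admissible* if the eigenvalues of every $\mathbf\Sigma_j^*\boldsymbol\alpha_j$ lie in $[1/K,K]$.

**Lemma 2.** *For any mode $m$, let $\boldsymbol\alpha$ be non-random and $K$-admissible, and put $L=K^{M-1}$. Then $\mathrm E\,\mathbf S_m(\boldsymbol\alpha)=\kappa\mathbf\Sigma_m^*$ for some $\kappa\in[1/L,L]$, and for $0<\delta\le1$,*
$$P\big\{\mathbf S_m(\boldsymbol\alpha)=(1\pm\delta)\kappa\mathbf\Sigma_m^*\big\}\ge1-2\cdot9^{p_m}\exp\{-n_m\delta^2/(32L^2)\}.$$
*In particular, if $p_m/n_m\to0$, the relation holds with a random $\delta=O_P(\sqrt{p_m/n_m})$, uniformly over such lists.*

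### 3.2 Theoretical Properties

Conditions (C1) and (C2) are those of Min et al. (2022). Condition (C1′) is a weaker form of (C1).

**Condition (C1).** *For a constant $C_1>0$, the eigenvalues of every $\mathbf\Sigma_j^*$ lie in $[C_1,1/C_1]$.*

**Condition (C1′).** *For a constant $K\ge2$, every $\mathbf\Sigma_j^*$ has condition number at most $K$.*

**Condition (C2).** *For a constant $C_2>0$, we have $C_2^{-1}\sqrt{\log p_m/(npp_m)}\le\lambda_m\le C_2\sqrt{\log p_m/(npp_m)}$. Equivalently, $C_2^{-1}\sqrt{\log p_m/n_m}\le\rho\le C_2\sqrt{\log p_m/n_m}$.*

**Theorem 1.** *Assume (C1′) and the upper bound in (C2). Suppose that either (a) the sample is split, or (b) it is not split and $\max_jp_j=O(p_m)$. Then*
$$\|\widehat{\mathbf\Omega}_m-\mathbf\Omega_m^*\|_F=O_P\left(\sqrt{\frac{p_m\log p_m}{np_{-m}}}\right).$$

**Corollary 1** (Min et al. 2022, Theorem 1)**.** *Under (C1) and (C2), with or without sample splitting,*
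$$\|\widehat{\mathbf\Omega}_m-\mathbf\Omega_m^*\|_F=O_P(r_m),\qquad r_m=\sqrt{\frac{(p_m+s_m)\log p_m}{np_{-m}}}.$$

We work under (C1′) because (C1) and the normalization together bound the dimensions: $1=\|\mathbf\Omega_j^*\|_F^2\ge p_jC_1^2$. A proof that relied on this would miss the high-dimensional purpose of the theorem. Theorem 1(a) keeps the estimator, the tuning and the splitting of Min et al. (2022), and lets all dimensions grow freely. Without splitting, some restriction on the dimensions is necessary (Example 1).

Sparsity plays no role in Theorem 1. Under the normalization, $\mathbf\Sigma_m^*$ has eigenvalues of order $\sqrt{p_m}$, so the loss is a relative error and the penalty is small compared with $\mathbf\Sigma_m^*$.

Another way to let the dimensions grow is to keep (C1) and give up the normalization. One can then ask for the absolute error of $\widehat{\mathbf\Theta}$, which is the quantity in the intermediate bound that Min et al. (2022) take from Lyu et al. (2019). Sparsity is essential for that bound, and equation (4) again gives a short proof.

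**Theorem 2.** *Do not normalize the $\mathbf\Omega_j^*$ or the initial estimates (2). Assume (C1), (C2) and a split sample. There is a constant $C_0$, depending only on $C_1$ and $M$, such that if $\lambda_m\ge C_0\sqrt{\log p_m/(npp_m)}$, then*
$$\big\|\widehat{\mathbf\Omega}_m-\mathbf\Omega_m^*/\|\mathbf\Omega_m^*\|_F\big\|_F=O_P(r_m).$$
*If also $r_m\to0$, then $\|\widehat{\mathbf\Theta}-\mathbf\Gamma^{-1}\|_F=O_P(r_m)$, where $\mathbf\Gamma\propto\mathbf\Sigma_m^*$ is the conditional mean of $\widetilde{\mathbf S}_m$ given the initial estimates.*

Unlike Theorem 1 and Corollary 1, this extension asks for a large tuning constant, as does the proof of Rothman et al. (2008). Its second conclusion is false without such a requirement (Example 2). We do not settle whether its first conclusion needs one.

### 3.3 Connection with existing approaches

The closest earlier analysis is that of Lyu et al. (2019). Lemma 1 replaces both its population step and its local analysis of the objective. Lemma 2 replaces its concentration results, which use Talagrand's inequality. Comparison of objective values remains the usual method in this area. It underlies the streamlined treatment of the vector case by Rigollet & Hütter (2023), which separates small from large errors. It is also used, with an integral Taylor formula, by Sun & Khare (2025) for matrix data and by Feng (2026) for elliptical tensors.

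Our tools are standard. The formula for a difference of inverses appears in the graphical lasso literature, for example in Guillot et al. (2012). Rolfs & Rajaratnam (2011) use the entrywise closeness of $\widehat{\mathbf\Theta}^{-1}$ to the input to control its eigenvalues as the penalty vanishes. The proof of Theorem 2 pairs the first-order condition with the error. This monotonicity argument is used by Chen et al. (2024) and by Lyu, Kolar & Aragam (2026) to prove stability bounds whose constants are of order $(p_m/\rho)^2$. Lemma 2 combines a weighted chi-square bound (cf. Laurent & Massart 2000) with the usual net argument (Vershynin 2012). Its formula for the mean, which we rederive, is in Lemma 1 of Min et al. (2022). Our contribution is the way these tools are combined: the norm of $\widehat{\mathbf\Theta}$ is left in the bound, where it cancels or is absorbed.

On the question of scale, Liu et al. (2025) insert a factor $p_j^{-1/2}$ in the definition of $\mathbf\Omega_j^*$ in their elliptical extension of the separable estimator. Relative error bounds that need no sparsity are known for the unpenalized maximum likelihood estimator (Franks et al. 2021, He & Cheng 2026).

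## A Theoretical Analysis

### A.1 Proof of Lemma 1

Let $\mathbf R=\widehat{\mathbf\Theta}^{-1}-\mathbf\Gamma$. By (4) and $\|\mathbf Z\|_2\le\|\mathbf Z\|_F\le p_m$, we have $\|\mathbf R\|_2\le\|\widetilde{\mathbf S}_m-\mathbf\Gamma\|_2+p_m\rho$. Divide the identity $\mathbf\Gamma^{-1}-\widehat{\mathbf\Theta}=\widehat{\mathbf\Theta}\mathbf R\mathbf\Gamma^{-1}$ by $\|\widehat{\mathbf\Theta}\|_F$. With $c=1/(\kappa\|\widehat{\mathbf\Theta}\|_F)$, this gives
$$\|c\,\mathbf\Omega_m^*-\widehat{\mathbf\Omega}_m\|_F=\|\widehat{\mathbf\Omega}_m\mathbf R\mathbf\Gamma^{-1}\|_F\le\|\mathbf R\|_2\|\mathbf\Gamma^{-1}\|_2 .$$
Both $\mathbf\Omega_m^*$ and $\widehat{\mathbf\Omega}_m$ have unit norm, so $|c-1|$ is at most the left side. Replacing $c$ by $1$ therefore at most doubles the left side. ∎

### A.2 Proof of Lemma 2

The eigenvalues of $\mathbf B=\bigotimes_{j\ne m}\{(\mathbf\Sigma_j^*)^{1/2}\boldsymbol\alpha_j(\mathbf\Sigma_j^*)^{1/2}\}$ lie in $[1/L,L]$. Let $\kappa$ be their average and put $\mathbf\Gamma=\kappa\mathbf\Sigma_m^*$. Use (1), diagonalize $\mathbf B$, and apply the rotation invariance of $\mathbf G_i$ to obtain
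$$\mathbf W:=\mathbf\Gamma^{-1/2}\mathbf S_m(\boldsymbol\alpha)\mathbf\Gamma^{-1/2}-\mathbf I=\frac1{\kappa n_m}\sum_{i=1}^n\mathbf G_i\mathbf B\mathbf G_i^\top-\mathbf I=\sum_{k=1}^{n_m}w_k(\mathbf g_k\mathbf g_k^\top-\mathbf I).$$
Here the $\mathbf g_k$ are i.i.d. $N(\mathbf 0,\mathbf I_{p_m})$, $\sum_kw_k=1$, and $0<w_k\le w:=L^2/n_m$. In particular, $\mathrm E\,\mathbf S_m(\boldsymbol\alpha)=\mathbf\Gamma$.

For a unit vector $\mathbf u$, we have $\mathbf u^\top\mathbf W\mathbf u=\sum_kw_k(\xi_k^2-1)$ with $\xi_k$ i.i.d. $N(0,1)$. Note that $\sum_kw_k^2\le w$, and that $\mathrm Ee^{t(\xi_k^2-1)}=e^{-t}(1-2t)^{-1/2}\le e^{2t^2}$ for $|t|\le1/4$. Chernoff's bound with parameter $x/(4w)$ gives
$$P(|\mathbf u^\top\mathbf W\mathbf u|>x)\le2\exp\{-n_mx^2/(8L^2)\},\qquad0<x\le1.\tag{5}$$
The unit sphere has a $1/4$-net of at most $9^{p_m}$ points, and $\|\mathbf W\|_2$ is at most twice the maximum of $|\mathbf u^\top\mathbf W\mathbf u|$ over this net (Vershynin 2012, Lemmas 5.2 and 5.4). A union bound with $x=\delta/2$ proves the inequality. For the last assertion, take $\delta$ to be a large multiple of $\sqrt{p_m/n_m}$. ∎

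### A.3 Proof of Theorem 1 and Corollary 1

It suffices to show that every subsequence has a further subsequence along which the bound holds. The error never exceeds $2$, so we may assume that $p_m\log p_m/n_m\to0$. In particular, $np\to\infty$.

The eigenvalues of $\sqrt{p_j}\,\mathbf\Omega_j^*$ have mean square $1$, so by (C1′) they lie in $[1/K,K]$. Hence $\|\mathbf\Omega_m^*\|_2\le K/\sqrt{p_m}$, and the matrices $\mathbf I_{p_j}/\sqrt{p_j}$ form a $K$-admissible list. Put $L=K^{M-1}$.

*The initial estimates.* Let $J$ be the set of modes $j\ne m$ in the first case of (2). For $j\in J$ we have $p_j^2(p_j-1)<2np$, so
$$\sqrt{p_j/n_j}=p_j/\sqrt{np}=O\{(np)^{-1/6}\}\to0.\tag{6}$$
By Lemma 2 in mode $j$, a multiple of $\mathbf S_j(\mathbf I)$ equals $(1\pm\delta_j)\mathbf\Sigma_j^*$, with $\delta_j=O_P(p_j/\sqrt{np})$. When $\delta_j\le1/2$, its inverse lies between $\mathbf\Omega_j^*/(1+\delta_j)$ and $\mathbf\Omega_j^*/(1-\delta_j)$. The Frobenius norm of this inverse then lies between $1/(1+\delta_j)$ and $1/(1-\delta_j)$. After normalizing, we have with probability tending to one
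$$\widetilde{\mathbf\Omega}_j=(1\pm4\delta_j)\mathbf\Omega_j^*,\qquad j\in J.\tag{7}$$

*The input covariance.* We claim that, with probability tending to one,
$$\widetilde{\mathbf S}_m=(1\pm\delta)\kappa\mathbf\Sigma_m^*,\qquad\text{where }\kappa\ge1/L\text{ and }\delta=O_P(\sqrt{p_m/n_m}).\tag{8}$$

In case (a), the initial estimates are $K$-admissible with probability tending to one, by (7) and $K\ge2$. Condition on them and apply Lemma 2.

In case (b), take $\boldsymbol\alpha_j=\mathbf\Omega_j^*$ for $j\in J$ and $\boldsymbol\alpha_j=\mathbf I_{p_j}/\sqrt{p_j}$ otherwise. This list is non-random and $K$-admissible. Put $\eta=4\sum_{j\in J}\delta_j$, which is $O_P(p_m/\sqrt{np})=O_P(\sqrt{p_m/n_m})$. For any data, $\mathbf S_m(\cdot)$ is linear and order preserving in each argument. When $\eta<1$, (7) therefore gives
$$(1-\eta)^M\mathbf S_m(\boldsymbol\alpha)\preceq\widetilde{\mathbf S}_m\preceq(1+\eta)^M\mathbf S_m(\boldsymbol\alpha),$$
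and Lemma 2 again yields (8).

*Conclusion.* Take $\mathbf\Gamma=\kappa\mathbf\Sigma_m^*$. By (8), we have $\|\mathbf\Gamma^{-1}\|_2\|\widetilde{\mathbf S}_m-\mathbf\Gamma\|_2\le K\delta$ and $\|\mathbf\Gamma^{-1}\|_2\le KL/\sqrt{p_m}$. Lemma 1 and (C2) give
$$\|\widehat{\mathbf\Omega}_m-\mathbf\Omega_m^*\|_F\le2K\delta+2KLC_2\sqrt{p_m\log p_m/n_m},$$
which proves Theorem 1.

For Corollary 1, Condition (C1) implies (C1′) with $K=\max(2,C_1^{-2})$, so case (a) covers the split estimator. It also implies $p_j\le C_1^{-2}$ for all $j$, so case (b) covers the unsplit estimator. Since $s_m\ge0$, the rate in Theorem 1 is at most $r_m$. ∎

*Remark.* If the identity matrices in (2) are left unnormalized, $\widetilde{\mathbf S}_m$ is multiplied by a non-random number $a\ge1$. This has the same effect on $\widehat{\mathbf\Omega}_m$ as replacing $\lambda_m$ by $\lambda_m/a$. Only the upper bound in (C2) was used, so both results also hold under that convention.

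### A.4 Proof of Theorem 2

Passing to subsequences as before, we may assume that $r_m\to0$, and that $p_m$ either is bounded or tends to infinity.

*A deterministic bound.* Put $\mathbf\Delta=\widehat{\mathbf\Theta}-\mathbf\Gamma^{-1}$ and $\nu=\|\widetilde{\mathbf S}_m-\mathbf\Gamma\|_{\max}$. The matrix $\mathbf R=\widehat{\mathbf\Theta}^{-1}-\mathbf\Gamma$ has the two expressions
$$\mathbf R=\widetilde{\mathbf S}_m-\mathbf\Gamma+\rho\mathbf Z=-\widehat{\mathbf\Theta}^{-1}\mathbf\Delta\mathbf\Gamma .$$
On the $p_m+s_m$ entries in the support of $\mathbf\Omega_m^*$, we have $|R_{ab}|\le\nu+\rho$. Off the support, $\Delta_{ab}=\widehat\Theta_{ab}$, so $-R_{ab}\Delta_{ab}\le(\nu-\rho)|\Delta_{ab}|$. Put $\varepsilon=(\nu+\rho)\sqrt{p_m+s_m}+p_m(\nu-\rho)_+$. By the Cauchy–Schwarz inequality,
$$\frac{\|\mathbf\Delta\|_F^2}{\|\widehat{\mathbf\Theta}\|_2\|\mathbf\Gamma^{-1}\|_2}\le\|\widehat{\mathbf\Theta}^{-1/2}\mathbf\Delta\mathbf\Gamma^{1/2}\|_F^2=-\operatorname{tr}(\mathbf\Delta\mathbf R)\le\varepsilon\|\mathbf\Delta\|_F.\tag{9}$$

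*The size of $\varepsilon$.* By (C1), the identity matrices form a $C_1^{-1}$-admissible list. For $j\in J$, Lemma 2 and (6) give $\mathbf S_j(\mathbf I)=(1\pm\frac12)\kappa_j\mathbf\Sigma_j^*$ with probability tending to one, where $\kappa_j\in[C_1^{M-1},C_1^{1-M}]$. On this event the initial estimates are $K$-admissible with $K=2C_1^{-M}$. Condition on them, and put $L=K^{M-1}$ and $\beta=L/C_1$. Then $\|\mathbf\Gamma\|_2\le\beta$ and $\|\mathbf\Gamma^{-1}\|_2\le\beta$.

Apply (5) with $\mathbf u\propto\mathbf\Gamma^{1/2}\mathbf v$, for the $p_m^2$ vectors $\mathbf v=\mathbf e_a$ and $\mathbf v=\mathbf e_a\pm\mathbf e_b$, $a<b$. If $|\mathbf v^\top(\widetilde{\mathbf S}_m-\mathbf\Gamma)\mathbf v|\le x\,\mathbf v^\top\mathbf\Gamma\mathbf v$ for all of them, then $\nu\le x\beta$ by polarization. Thus, for each fixed $t>0$, we eventually have
$$P\big(\nu>tL\beta\sqrt{\log p_m/n_m}\big)\le2p_m^{2-t^2/8}.$$
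Hence $\nu=O_P(\rho)$. Set $C_0=5L\beta$. If $p_m\to\infty$, the choice $t=5$ shows that $p_m(\nu-\rho)_+=0$ with probability tending to one. If $p_m$ is bounded, this term is $O_P(\rho)$. In both cases $\varepsilon=O_P(r_m)$.

*Conclusion.* By (9), $\|\mathbf\Delta\|_F\le\beta\varepsilon\|\widehat{\mathbf\Theta}\|_2$. Dividing by $\|\widehat{\mathbf\Theta}\|_F$ and arguing as at the end of Section A.1 bounds the normalized error by $2\beta\varepsilon$. Also $\|\widehat{\mathbf\Theta}\|_2\le\beta+\|\mathbf\Delta\|_F$, so $\|\mathbf\Delta\|_F\le2\beta^2\varepsilon$ whenever $\beta\varepsilon\le1/2$. This event has probability tending to one. ∎

## B Two Examples

These examples are not used in the proofs above.

**Example 1** (The dimension condition in Theorem 1(b) cannot be dropped)**.** Let $M=2$, $m=1$, $(p_1,p_2)=(2,q)$ and $n=q^2$, with $q\to\infty$. Take $\mathbf\Sigma_1^*\propto\operatorname{diag}(1,2)$ and $\mathbf\Sigma_2^*\propto\mathbf I_q$, and do not split the sample. Then $r_1\asymp q^{-3/2}$. We show that the error is at least of order $1/q$, for any $\lambda_1$.

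For $a=1,2$, let $\mathbf I+\mathbf D_a$ be the sample second moment matrix of the $a$-th rows of the $\mathbf X_i$, scaled to have population covariance $\mathbf I_q$. Put $\mathbf D=(\mathbf D_1+2\mathbf D_2)/3$. Then $\widetilde{\mathbf\Omega}_2\propto(\mathbf I+\mathbf D)^{-1}$. The diagonal of $\widetilde{\mathbf S}_1$ is proportional to $(T_1,2T_2)$, where $T_a=q^{-1}\operatorname{tr}\{(\mathbf I+\mathbf D_a)(\mathbf I+\mathbf D)^{-1}\}$. Lemma 2 with $M=1$ gives $\|\mathbf D_a\|_2=O_P(q^{-1/2})$. Hence $T_a\to1$ in probability, and
$$q(T_1-T_2)=\operatorname{tr}(\mathbf D_1-\mathbf D_2)-\operatorname{tr}\{(\mathbf D_1-\mathbf D_2)\mathbf D\}+O_P(q^{-1/2}).$$

The variable $\operatorname{tr}\mathbf D_a$ has mean $0$ and variance $2q/n\to0$. The sum $\operatorname{tr}(\mathbf D_a\mathbf D_b)=\sum_{k,l}[\mathbf D_a]_{kl}[\mathbf D_b]_{kl}$ has mean $q(q+1)/n\to1$ if $a=b$, and mean $0$ otherwise. Its terms have variance $O(n^{-2})$, and terms with disjoint index pairs are independent, so its variance is $O(q^3/n^2)\to0$. It follows that $q(T_1-T_2)\to1/3$ in probability.

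By (4), the diagonals of $\widehat{\mathbf\Omega}_1^{-1}$ and $\widetilde{\mathbf S}_1$ are proportional, so
$$\frac{[\widehat{\mathbf\Omega}_1^{-1}]_{11}}{[\widehat{\mathbf\Omega}_1^{-1}]_{22}}=\frac{T_1}{2T_2}=\frac12+\frac{1+o_P(1)}{6q}.$$
This ratio is a Lipschitz function of $\widehat{\mathbf\Omega}_1$ near the fixed matrix $\mathbf\Omega_1^*$, where it equals $1/2$. Therefore $\|\widehat{\mathbf\Omega}_1-\mathbf\Omega_1^*\|_F\ge c/q$ with probability tending to one, for some constant $c>0$.

**Example 2** (Condition (C2) alone does not give the second conclusion of Theorem 2)**.** Let $M=1$, $\mathbf\Sigma_1^*=\mathbf I_d$ and $\rho=\sqrt{\log d/n}$. Then $\mathbf\Gamma=\mathbf I_d$, and (C1) and (C2) hold. Let $Q$ count the pairs $a<b$ with $\sqrt n\,|[\widetilde{\mathbf S}_1]_{ab}|>\sqrt{\log d}+1$. By (4), $n\|\widehat{\mathbf\Theta}^{-1}-\mathbf I\|_F^2\ge Q$.

For fixed $d$ and $n\to\infty$, the variables $\sqrt n\,[\widetilde{\mathbf S}_1]_{ab}$, $a<b$, converge jointly to independent standard normal variables. Thus $Q$ converges in distribution to a binomial variable, whose mean is $d^{3/2-o(1)}$ as $d\to\infty$. If $n$ grows fast enough with $d$, then $r_1\to0$ and $P(Q\ge d^{4/3})\to1$. The bound $\|\widehat{\mathbf\Theta}-\mathbf I\|_F=O_P(r_1)$ would imply $n\|\widehat{\mathbf\Theta}^{-1}-\mathbf I\|_F^2=O_P(d\log d)$, a contradiction.
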